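# A Short Proof of the Fast Convergence of Gradient Descent with Armijo Line-search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with Armijo line-search (GD-LS) can lengthen its steps when the curvature of the objective decreases. Vaswani and Babanezhad (2025) turn this into an iteration bound for non-negative functions with $\|\nabla^2 f\|\le L_0+L_1f$. We give a self-contained proof of their main theorem that consists of one Taylor expansion and one comparison of a sum with an integral. It needs no generalized descent lemma, no upper bound on the gradient and no division of the iterations into phases, and it gives a sharper bound. It also restores a dependence on the Armijo constant $c$ that the original statement omits. We obtain the published bound for every $c\ge 1/6$, and show that it is false for every $c<1/6$. For all $c\in(0,1)$, it holds after division by $6c$.

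## 1 Introduction

The Armijo line-search (Armijo, 1966) chooses the step-size of gradient descent (GD) by testing for sufficient decrease. For uniformly $L$-smooth functions, its classical guarantees have the same order as those of the constant step-size $1/L$. For objectives such as the logistic loss, however, the curvature shrinks with the loss, and the test accepts longer and longer steps.

Vaswani and Babanezhad (2025), henceforth VB, quantify this effect in their Theorem 1, which they apply to both convex and non-convex losses. Their proof has two parts. The first bounds the step-size from below. It introduces the function $\ln(L_0+L_1f)$, chooses a radius on which a local descent inequality holds, and uses an upper bound on the gradient to keep the step within that radius. The second part solves a recursion in two cases, one of which has a fast and a slow phase. We replace each part by a few lines.

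**Contribution 1.** In Sec. 3, we bound the step-size by examining the first positive step at which the Armijo test holds with equality (Lemma 1). Up to that step, the loss is at most its current value, so the Hessian bound at the current iterate holds along the entire segment. The length of the segment never has to be controlled.

The first point of equality is a classical device (Nocedal and Wright, 2006, Lemma 3.1), as is the use of smoothness on a sublevel set (Boyd and Vandenberghe, 2004, Ch. 9). The closest recent result is due to Fox et al. (2025, Prop. 7 and Cor. 8). For globally smooth functions, they show that a step adapted to a sublevel set remains in that set, and they use this in a two-phase analysis. In Lemma 1, the Armijo test itself keeps the segment in the sublevel set.

**Contribution 2.** We count the iterations by a single lower Riemann sum (Thm. 1). The two cases of VB are then two estimates of the same integral (Cor. 1). Evaluating the integral exactly removes a logarithmic factor from their bound.

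Comparing a descent recursion with an integral is standard in Łojasiewicz-type analyses (e.g. Attouch and Bolte, 2009). Vankov et al. (2025, Thm. 3.2) and Lobanov et al. (2024) obtain bounds of the same reciprocal-plus-logarithm form for convex functions whose curvature depends on the gradient norm. For convex functions with loss-dependent curvature, Lobanov (2026) reports such a bound and attributes it to Lobanov and Koloskova. Under the Hessian condition used here, Alimisis et al. (2025) analyze prescribed step-sizes, and Vaswani et al. (2026) analyze normalized steepest descent. Both of these analyses have two phases. Our tools are therefore familiar. What we add is that they alone suffice for the theorem of VB, including its constants.

**Contribution 3.** In Sec. 4, we show that the published statement fails for $c<1/6$. Hence our proof covers every value of $c$ for which that statement is true, and corrects it for the others.

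## 2 Problem Formulation

Let $f:\mathbb R^d\to\mathbb R$ be twice differentiable. Its infimum $f^*$ need not be attained. We use the Euclidean norm for vectors and the operator norm for matrices, and make two assumptions.

**Assumption 1.** $f\ge 0$ on $\mathbb R^d$.

**Assumption 2.** There are constants $L_0,L_1\ge0$ such that, for every $\theta$,
$$\|\nabla^2f(\theta)\|\le L(\theta):=L_0+L_1f(\theta).$$

We may suppose that $L_0+L_1>0$. Otherwise $f$ is affine and non-negative, hence constant.

**Connection to the assumptions of VB:** VB impose two further conditions. The first is that, for a constant $q\ge1$ and all $u,v$ with $\|u-v\|\le q/L_1$,
$$f(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\frac{AL_0+BL_1f(u)}{2}\,\|v-u\|^2,\tag{1}$$
where $B=(e^q-1)/q$ and $A=1+e^q-B$. The second is that, for constants $\nu,\omega\ge0$ and every $\theta$,
$$\|\nabla f(\theta)\|\le\nu f(\theta)+\omega.\tag{2}$$
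Vaswani et al. (2026, Sec. 3) derive versions of both from Assumptions 1 and 2. Our convergence proof uses neither. We only need $\nu$ and $\omega$ to write down the constants in the bound of VB:
$$\lambda_0:=\frac{3(L_0+L_1\omega)}{1-c},\qquad \lambda_1:=\frac{3L_1(\nu+1)}{1-c}.\tag{3}$$

## 3 GD with Armijo Line-search

Fix $c\in(0,1)$. A step-size $\eta\ge0$ is *accepted* at $\theta$ if
$$f(\theta-\eta\nabla f(\theta))\le f(\theta)-c\,\eta\,\|\nabla f(\theta)\|^2.\tag{4}$$
GD-LS sets $\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t)$ for $t=0,\dots,T-1$. As in the theorem of VB, the search is exact and has no cap ($\eta_{\max}=\infty$), so $\eta_t$ is the largest accepted step-size. At a stationary point, the iterate does not move.

Write $\delta_t:=f(\theta_t)-f^*$. By (4), this sequence is non-increasing. An accuracy $\epsilon\ge\delta_0$ is thus met by every iterate, so we take $0<\epsilon<\delta_0$. The next three results are proved in App. A.

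**Lemma 1.** *Under Assumptions 1 and 2, if $\nabla f(\theta)\ne0$, then the step-sizes accepted at $\theta$ form a compact set containing $[0,\,2(1-c)/L(\theta)]$. In particular, at a non-stationary iterate, $\eta_t$ is well defined and*
$$\eta_t\ge\frac{2(1-c)}{L_0+L_1f(\theta_t)}.$$

This is the textbook bound for uniformly smooth functions, with the global constant replaced by the local one.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that for some $R>0$,*
$$\|\nabla f(\theta_t)\|^2\ge\frac{\delta_t^2}{R}\qquad\text{for } t=0,\dots,T-1.\tag{5}$$
*Then $\delta_T\le\epsilon$ whenever*
$$T\ge T_*:=\frac{R}{2c(1-c)}\int_\epsilon^{\delta_0}\frac{L_0+L_1(f^*+x)}{x^2}\,dx.$$

*Proof sketch.* By (4), (5) and Lemma 1, the area under the integrand between $\delta_{t+1}$ and $\delta_t$ is at least $2c(1-c)/R$. The total area between $\epsilon$ and $\delta_0$ therefore limits the number of iterations. $\square$

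Explicitly,
$$T_*=\frac{R}{2c(1-c)}\left[(L_0+L_1f^*)\left(\frac1\epsilon-\frac1{\delta_0}\right)+L_1\ln\frac{\delta_0}{\epsilon}\right].$$
For $L_1=0$, this is the usual $O(1/\epsilon)$ rate. For $L_0=0$ and $f^*=O(\epsilon)$, it is the fast $O(\ln(1/\epsilon))$ rate.

We now recover the original statement. Set $K:=f^*/\epsilon+1$ and
$$T_{\rm VB}:=\max\{2R\lambda_1,1\}\,K\ln\frac{\delta_0}{\epsilon}+\begin{cases}0&\text{if }\lambda_0\le\lambda_1(f^*+\epsilon)\quad\textbf{(Case 1)},\\[1ex] \dfrac{2\lambda_0R}{\epsilon}&\text{otherwise}\quad\textbf{(Case 2)}.\end{cases}$$
Theorem 1 of VB asserts that, under Assumptions 1 and 2 and conditions (1), (2) and (5), $T\ge T_{\rm VB}$ implies $\delta_T\le\epsilon$.

**Corollary 1.** *For all $c\in(0,1)$ and $\nu,\omega\ge0$, we have $T_*\le T_{\rm VB}/(6c)$. Hence, under the hypotheses of Thm. 1, $T\ge T_{\rm VB}/(6c)$ implies $\delta_T\le\epsilon$. In particular, Theorem 1 of VB holds as stated for every $c\in[1/6,1)$.*

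Unlike $T_{\rm VB}$, the bound $T_*$ does not depend on $\nu$ or $\omega$, and its $f^*/\epsilon$ term carries no logarithm.

**Capped and inexact searches:** The proof of Thm. 1 uses the line-search only through (4) and the lower bound on $\eta_t$. By Lemma 1, backtracking from a finite $\eta_{\max}$ with a factor $\beta\in(0,1)$ returns $\eta_t\ge\min\{\eta_{\max},\,2\beta(1-c)/L(\theta_t)\}$. Thm. 1 therefore holds for this search with $(L_0,L_1)$ replaced by
$$\left(\frac{L_0}{\beta}+\frac{2(1-c)}{\eta_{\max}},\ \frac{L_1}{\beta}\right).$$
VB also allow an exact search with a finite cap exceeding $1/(\lambda_0+\lambda_1f(\theta_t))$ for all $t$. Lemma 1 then gives $\eta_t\ge1/(\lambda_0+\lambda_1f(\theta_t))$, and the same proofs with $L_i$ replaced by $2(1-c)\lambda_i$ give the bound $T_{\rm VB}/c$.

## 4 GD-LS for Small Armijo Constants

VB state their theorem without restricting $c$. However, the first inequality in their proof takes the decrease guaranteed by (4) to be $\eta_t\|\nabla f(\theta_t)\|^2$, without the factor $c$. Restoring this factor costs $1/c$ in their iteration bound, compared with $1/(6c)$ in Cor. 1. The next two propositions, proved in App. B, show that a correction is necessary.

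**Proposition 1.** *For every $c\in(0,1/6)$, there is an instance satisfying Assumptions 1 and 2 and conditions (1), (2) and (5), for which $T\ge T_{\rm VB}$ but $\delta_T>\epsilon$.*

The threshold $1/6$ in Cor. 1 is thus exact. The instance in Prop. 1 has $T=1$, so (5) concerns only its initial point. The next instance is convex, satisfies (5) for every $T$, and shows that a factor of order $1/c$ is unavoidable.

**Proposition 2.** *Let $f(\theta)=\theta^2/2$, $\theta_0=1$ and $R=\epsilon=1/4$. All the hypotheses of VB hold for every $T$, with $T_{\rm VB}=6/(1-c)+\ln2$. However, $\delta_T>\epsilon$ for all $T<1/(8c)$.*

For the common choice $c=10^{-4}$, this instance has $T_{\rm VB}<7$, while GD-LS with the exact search needs at least $1250$ iterations.

## 5 Conclusion

The main theorem of VB rests on two facts. Until the Armijo test first becomes tight, the curvature is at most $L(\theta_t)$. Each iteration then uses up at least a fixed amount of a one-dimensional integral. Together, these facts prove the theorem for exactly those Armijo constants for which it is true, and give a corrected bound for the rest, using only non-negativity, the Hessian bound and condition (5).

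---

# Supplementary Material

## Organization of the Appendix

- **A. Proofs for Sec. 3** contains the complete convergence proof.
- **B. Proofs for Sec. 4** contains the counterexamples, which App. A does not use.

## A Proofs for Sec. 3

**Proof of Lemma 1.** Let $g:=\nabla f(\theta)\neq0$ and
$$h(\eta):=f(\theta-\eta g)-f(\theta)+c\eta\|g\|^2,$$
so that $\eta\ge0$ is accepted exactly when $h(\eta)\le0$. We have $h(0)=0$ and $h'(0)=-(1-c)\|g\|^2<0$. Since $f\ge0$, also $h(\eta)\to\infty$ as $\eta\to\infty$. Hence the accepted set is compact, $h$ has a smallest positive zero $s$, and all of $[0,s]$ is accepted.

For $\eta\in[0,s]$ we thus have $f(\theta-\eta g)\le f(\theta)$, so Assumption 2 gives $h''(\eta)=g^\top\nabla^2f(\theta-\eta g)\,g\le L(\theta)\|g\|^2$. By Taylor's theorem with the Lagrange remainder,
$$0=h(s)\le-(1-c)\,s\,\|g\|^2+\tfrac12L(\theta)\,s^2\|g\|^2.$$
Therefore $sL(\theta)\ge2(1-c)$. $\square$

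**Proof of Theorem 1.** The integrand $w(x):=(L_0+L_1f^*)/x^2+L_1/x$ is positive and decreasing on $(0,\infty)$. Suppose that $\delta_T>\epsilon$. For each $t<T$, we then have $\delta_t>\epsilon$, so $\nabla f(\theta_t)\neq0$ by (5). Using (4), Lemma 1 and (5),
$$\delta_t-\delta_{t+1}\ \ge\ c\cdot\frac{2(1-c)}{L_0+L_1(f^*+\delta_t)}\cdot\frac{\delta_t^2}{R}\ =\ \frac{2c(1-c)}{R\,w(\delta_t)}.$$
Multiply by $w(\delta_t)$ and sum over $t$. Since $w\ge w(\delta_t)$ on $[\delta_{t+1},\delta_t]$,
$$\frac{2c(1-c)}{R}\,T\ \le\ \sum_{t=0}^{T-1}w(\delta_t)(\delta_t-\delta_{t+1})\ \le\ \int_{\delta_T}^{\delta_0}w(x)\,dx\ <\ \int_\epsilon^{\delta_0}w(x)\,dx.$$
Hence $T<T_*$. $\square$

**Proof of Corollary 1.** By (3), $L_i\le(1-c)\lambda_i/3$ for $i=0,1$. Also $f^*+x\le Kx$ for $x\ge\epsilon$, an estimate that VB use as well, following Axiotis and Sviridenko (2023). Hence
$$6c\,T_*\le R\int_\epsilon^{\delta_0}\frac{\lambda_0+\lambda_1Kx}{x^2}\,dx.$$
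In Case 1, $\lambda_0\le\lambda_1K\epsilon\le\lambda_1Kx$, so the right-hand side is at most $2R\lambda_1K\ln(\delta_0/\epsilon)$. In Case 2, direct integration bounds it by $R\lambda_0/\epsilon+R\lambda_1K\ln(\delta_0/\epsilon)$. In each case, this is at most $T_{\rm VB}$. $\square$

## B Proofs for Sec. 4

Both examples satisfy $\|\nabla^2f\|=1\le L_0+L_1f$ everywhere. Since $A,B\ge1$, Taylor's theorem gives (1). In both, GD-LS moves along a coordinate $x$ in which the objective is $x^2/2$ plus a constant. For $x\neq0$, condition (4) then reads $(1-\eta)^2\le1-2c\eta$. The largest accepted step-size is $2(1-c)$, and it decreases $f$ by $2c(1-c)x^2$.

**Proof of Proposition 1.** For $m>0$, let
$$f(x,y):=m+1+\cos y+\tfrac12x^2,\qquad L_0=\tfrac12,\qquad L_1=\tfrac1{2m}.$$
Then $f^*=m$, and Assumptions 1 and 2 hold. Moreover,
$$\|\nabla f\|^2=x^2+(1-\cos y)(1+\cos y)\le2(f-m)\le\frac{f^2}{2m},$$
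so (2) holds with $\nu=(2m)^{-1/2}$ and $\omega=0$. Thus
$$\lambda_0=\frac{3}{2(1-c)},\qquad\lambda_1=\frac{3(1+\nu)}{2m(1-c)}.$$
Since $\lambda_0\le\lambda_1f^*$, Case 1 applies for every $\epsilon$.

Take $T=1$ and $\theta_0=(a,0)$ with $a>0$. Then $\nabla f(\theta_0)=(a,0)$, $\delta_0=2+a^2/2$ and $\delta_1=\delta_0-2c(1-c)a^2$. Condition (5) holds with $R=\delta_0^2/a^2$. As $a\to0$, we have $R\to\infty$, $\delta_1\to2$ and $R\ln(\delta_0/\delta_1)\to4c(1-c)$. The value of $T_{\rm VB}$ at $\epsilon=\delta_1$ therefore tends to
$$2\lambda_1\left(\frac m2+1\right)\cdot4c(1-c)=6c\,(1+\nu)\left(1+\frac2m\right).$$
Since $6c<1$, taking $m$ large and then $a$ small gives $T_{\rm VB}<1$ at $\epsilon=\delta_1$. By continuity, the same holds for some $\epsilon<\delta_1$. For this $\epsilon$, we have $T=1>T_{\rm VB}$ and $\delta_T>\epsilon$. $\square$

*Remark.* The finite cap discussed in Sec. 3 does not repair the published bound. In this example, every cap $\eta_{\max}=\eta\in\big((1-c)/3,\,2(1-c)\big)$ exceeds $1/(\lambda_0+\lambda_1f)$ everywhere and is accepted at $\theta_0$. It decreases $f$ by $\eta(1-\eta/2)a^2$, so the factor $6c$ above becomes $3\eta(1-\eta/2)/(1-c)$. For any $c$, this is less than $1$ when $\eta$ is close to $(1-c)/3$.

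**Proof of Proposition 2.** Take $L_0=1$, $L_1=0$, $\nu=1$ and $\omega=1/2$. Condition (2) is the inequality $|\theta|\le(\theta^2+1)/2$. The iterates are $\theta_t=(2c-1)^t$, so $|f'(\theta_t)|^2=\theta_t^2\ge\theta_t^4=\delta_t^2/R$ for all $t$. Since $\lambda_0=3/(1-c)$ and $\lambda_1=0$, Case 2 gives $T_{\rm VB}=6/(1-c)+\ln2$. Finally, by Bernoulli's inequality,
$$\delta_T=\tfrac12\big(1-4c(1-c)\big)^T\ge\tfrac12(1-4cT)>\tfrac14\qquad\text{whenever }T<\frac1{8c}.\qquad\square$$
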